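# How Good Must an Expander Be for Message-Passing GNNs to Simulate One Step of the Weisfeiler-Lehman Test?

Claude

*Autonomous unpublished manuscript*

## Abstract

A message-passing graph neural network (MPGNN) that simulates a step of the Weisfeiler-Lehman (WL) test must name the new colors consistently across the graph. The known polynomial lower bounds for this task use graphs with a narrow cut. We show that expansion removes the difficulty only when it is nearly optimal, and we find the exact threshold. Consider graphs of maximum degree $\Delta\ge3$ and Laplacian spectral gap at least $\Delta-\lambda$, and let
$$\lambda^*=\frac{3\Delta-4}{\sqrt{2\Delta-3}}.$$
This value exceeds the Ramanujan bound $2\sqrt{\Delta-1}$ by less than $6.1\%$. With $n$ colors, logarithmic messages and failure probability $n^{-2}$, anonymous MPGNNs need depth $n^{\Omega(1)}$ if $\lambda>\lambda^*$, whereas depth $n^{o(1)}$ suffices if $\lambda<\lambda^*$. The lower bound also holds for deterministic networks, and it reaches $n^{1-\varepsilon}$ on expanders of constant degree. Rooted, port-aware MPGNNs need only depth $n^{o(1)}$ on all these graphs, so the two models are separated by a nearly linear factor.

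## 1 Introduction

MPGNNs can match the distinguishing power of the WL test [19, 22], and hashing lets them do so with short messages [1]. Cui, Guo, Wei and Su [11] showed that even one step is expensive when hashing is unavailable. On graphs with $n$ nodes, $m$ edges and diameter $D$, a deterministic network with $wp$-bit messages needs depth $\Omega(D+m/(wp))$. A randomized network with $\Theta(n)$ colors needs depth $\Omega(D+\min\{\log^*n,\,n/(wp)\})$.

Their hard graphs consist of two halves joined by a path, so these bounds say nothing about well-connected graphs. Their proofs also hold for networks with a root and port numbers, and they raise the question of whether that stronger model uses fewer resources than the standard anonymous one. One might expect the cost to vanish on expanders in both models. A similar expectation underlies the use of expanders against over-squashing [3, 5, 13].

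We show that this expectation fails for anonymous networks. Nodes that the WL test cannot distinguish send identical messages, so a cut with many edges may carry only two different messages per layer. We determine how much spectral expansion is needed to rule out such hidden bottlenecks. Table 1 lists the results.

**Table 1.** Depth $d$ for one WL step on graphs of maximum degree $\Delta$ and spectral gap at least $\Delta-\lambda$, with $n\le C\le\mathrm{poly}(n)$ colors. Lower bounds assume failure probability $p_f\le1/(C\log n)$. Upper bounds use $wp=O(\log n)$, and the randomized ones achieve any $p_f\ge1/\mathrm{poly}(n)$. Here $\beta=2\log_\Delta\lambda-1$.

| Model | Assumptions | Result |
|---|---|---|
| Anonymous, deterministic or randomized | $\lambda>\lambda^*$ | $dwp=n^{\Omega(1)}$ (Thm. 3.1) |
| Rooted, port-aware, deterministic | $\lambda<\Delta$ | $d=n^{o(1)}$ (Thm. 3.2) |
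| Anonymous, randomized | $\lambda<\lambda^*$ | $d=n^{o(1)}$ (Thm. 3.3) |
| Anonymous, randomized | $\lambda\ge\sqrt{8\Delta}$, WL stabilizes in $n^\beta$ steps | Exponent of $d$ between $\beta-3/\log\Delta$ and $\beta$ (Thm. 4.1) |

## 2 Preliminaries and Problem Setup

### 2.1 Notation

Graphs are finite, simple and undirected. Logarithms are binary unless a base is shown. Fix $\Delta\ge3$ and put $q=\Delta-1$, so that $\lambda^*=(3q-1)/\sqrt{2q-1}$.

For a graph $G=(V,E)$ of maximum degree at most $\Delta$, let $A$ be its adjacency matrix with diagonal entries $\Delta-\deg(v)$. Then $\Delta I-A$ is the Laplacian. For $\lambda<\Delta$, let $\mathcal E_{n,\Delta,\lambda}$ be the family of such graphs with at most $n$ nodes for which the second-largest eigenvalue of $A$ is at most $\lambda$. These graphs are connected and have conductance $\Omega(1)$ and diameter $O(\log n)$. Throughout, $\Delta$ and $\lambda$ are constants.

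A partition of $V$ into *cells* is *equitable* if any two nodes in the same cell have equally many neighbors in every cell.

### 2.2 Message-Passing Graph Neural Networks

We use the models of [11]. In each of its $d$ layers, an **anonymous** MPGNN lets every node broadcast a message of $w$ coordinates with $p$ bits each. Every node then updates its state from its old state and the multiset of received messages. All nodes use the same message and update functions, and local computation is unrestricted.

In a **rooted, port-aware** MPGNN, one node is marked. In addition, each node can tell its incident edges apart and send different messages along them.

### 2.3 Weisfeiler-Lehman Test

The *WL-type* of a node under a coloring $\chi$ is its color together with the multiset of its neighbors' colors. A WL step replaces colors by WL-types. We write $\chi^{(t)}$ for the coloring after $t$ steps from the constant coloring.

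### 2.4 Problem Setup

An instance $(G,\chi)$ with $\chi:V\to[C]$ is *valid* if $\chi$ induces the same partition as some $\chi^{(t)}$. A network *succeeds* on it if it outputs colors in $[C]$ that agree exactly when the WL-types agree.

All our networks are *oblivious*: their parameters depend only on a random seed that is independent of the instance and common to all nodes. A network *simulates one step* on a family with failure probability $p_f$ if it succeeds with probability at least $1-p_f$ on each valid instance from the family. Deterministic networks have $p_f=0$. We always assume $n\le C\le\mathrm{poly}(n)$.

## 3 Threshold Results

### 3.1 Above the Threshold

Our lower bound holds on graphs in which every cut is wide.

**Theorem 3.1.** *Let $\lambda^*<\lambda<\Delta$. There is $\alpha>0$ such that every anonymous MPGNN that simulates one step on $\mathcal E_{n,\Delta,\lambda}$ with $0\le p_f\le1/(C\log n)$ satisfies*
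$$dwp\ge n^{\alpha-o(1)}.$$
*If $b$ is an integer with $2\le b\le\Delta/2$ and $2\sqrt{b(\Delta-b)}<\lambda$, one can take $\alpha=\log b/\log(\Delta-b)$.*

In particular, for every $\varepsilon\in(0,1)$ there is a constant $\Delta$ for which $dwp\ge n^{1-\varepsilon}$ even when $\lambda=\varepsilon\Delta$.

The proof is in Appendix A. We build expanders with an equitable partition whose cells form two large trees attached to a small core. The cells grow toward the roots, which gives expansion. Nodes in one cell always share a state, a principle that goes back to Angluin [4] (see also [8], and [20] for anonymous networks on random graphs). Each tree therefore communicates with the rest of the graph as if through one edge.

The arguments of [11, 18] count edges in a cut and apply to stronger models as well. The next theorem, a direct consequence of expander routing [10], shows that no such argument can prove Theorem 3.1.

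**Theorem 3.2.** *For every $\lambda<\Delta$, a deterministic rooted, port-aware MPGNN with $wp=O(\log n)$ and $d=2^{O(\sqrt{\log n\log\log n})}$ simulates one step on $\mathcal E_{n,\Delta,\lambda}$.*

The proof is in Appendix B. Together, the two theorems show that a root and ports can reduce the depth from $n^{1-\varepsilon}$ to $n^{o(1)}$.

### 3.2 Below the Threshold

The constant $\lambda^*$ in Theorem 3.1 cannot be lowered.

**Theorem 3.3.** *Let $\lambda<\lambda^*$ and $p_f\ge1/\mathrm{poly}(n)$. There is an anonymous MPGNN with $wp=O(\log n)$ and $d=2^{O(\sqrt{\log n\log\log n})}$ that simulates one step on $\mathcal E_{n,\Delta,\lambda}$ with failure probability $p_f$. It outputs the rank of each WL-type among those that occur, and it works for arbitrary input colorings.*

For $C=n$ and $p_f=n^{-2}$, Theorems 3.1 and 3.3 concern the same task, so $\lambda^*$ is its exact threshold. For comparison, the construction for this color set in [11, Theorem 3.5] uses a root and ports and has depth $O(n)$ at this bandwidth.

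The proof is in Appendix C. On one side of any cut we construct a positive function $\varphi$ with $A\varphi\le\lambda'\varphi$, where $\lambda'<\lambda^*$. The bound on $\lambda'$ forbids two paths along which $\varphi$ drops steeply from merging. Such paths carry distinct colors to the cut, so no bottleneck can be hidden. They also let each color class act as one processor, even if the WL test is far from stable.

The number $\lambda^*$ has appeared before, as the eigenvalue bound for the graphs with localized eigenvectors constructed by Alon, Ganguly and Srivastava [2, Proposition 4.1]. Their construction glues two trees along their leaves, and ours repeats the same local pattern at many levels. As in their work, the use of test functions goes back to Kahale [17]. To our knowledge, $\lambda^*$ was not known to be a threshold for bottlenecks in equitable partitions or for anonymous computation.

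## 4 The Depth Exponent

For large $\Delta$, the exponent in Theorem 3.1 is nearly optimal on graphs where the WL test stabilizes quickly enough.

**Theorem 4.1.** *Let $\sqrt{8\Delta}\le\lambda<\Delta$ and $\beta=2\log_\Delta\lambda-1$. Consider the graphs in $\mathcal E_{n,\Delta,\lambda}$ on which the WL test stabilizes within $n^\beta$ steps, and let $1/\mathrm{poly}(n)\le p_f\le1/(C\log n)$. An anonymous MPGNN with $wp=O(\log n)$ and $d=n^{\beta+o(1)}$ simulates one step on this family. Every anonymous MPGNN that does so has $dwp\ge n^{\beta-3/\log\Delta-o(1)}$.*

The proof is in Appendix D. It weights each color class by a power of its size and deduces a mixing bound for the unweighted graph of classes.

## 5 Discussion and Limitations

Our proofs also give a purely graph-theoretic threshold. Contract each cell of an equitable partition to a node and discard multiplicities. For $\lambda<\lambda^*$, the resulting graph always has conductance $\Omega(1/\log n)$, by Lemma C.2. For $\lambda>\lambda^*$, it can have a bridge with $n^{\Omega(1)}$ nodes on each side. A large spectral gap therefore does not by itself guarantee that an anonymous network can move information efficiently.

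Several cases remain open. Theorem 3.3 uses randomness, so for deterministic networks we prove only the hard side of the threshold. Theorem 3.1 does not cover constant failure probability. We do not treat $\lambda=\lambda^*$, and we do not know whether Theorem 4.1 needs its stabilization hypothesis. Finally, our separation concerns expanders. It does not separate the two models in the worst case over all graphs with given $n$, $m$ and $D$.

## A Background and Proof of Theorem 3.1

### A.1 A Communication Lemma

The following lemma uses the direct-sum method of information complexity [6].

**Lemma A.1.** *Alice and Bob receive $x,y\in U^k$, respectively, where $|U|\ge2^{16}C$. Using public coins, they exchange at most $c$ bits and output $o^A,o^B\in[C]^k$, respectively. Suppose that on every input, with probability at least $1-2^{-16}/C$, we have $o^A_i=o^B_i\iff x_i=y_i$ for all $i$. Then $c>k/128$.*

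*Proof.* Suppose $c\le k/128$. Draw $x,y$ independently and uniformly, and let $\Pi$ consist of the coins and the transcript. The coordinates are independent, so some $i$ satisfies $I(x_i,y_i;\Pi)\le1/128$. By the rectangle property, $x$ and $y$ remain independent given $\Pi$.

For $a\in U$, put
$$P(\pi,a)=|U|\Pr[x_i=a\mid\pi],\qquad Q(\pi,a)=|U|\Pr[y_i=a\mid\pi].$$
Let $F^A_{\pi,a}$ be the law of $o_i^A$ given $\Pi=\pi$ and $x_i=a$, and define $F^B_{\pi,a}$ likewise. Expectations below are over $\pi\sim\Pi$ and an independent uniform $a$.

Pinsker's inequality gives $\mathbb E|P-1|\le1/8$ and $\mathbb E|Q-1|\le1/8$. Hence the event $\mathcal G=\{P,Q\in[1/2,2]\}$ has probability at least $1/2$.

Conditioned on $x_i=y_i$, the pair $(\Pi,x_i)$ has density $PQ$ with respect to the law of $(\pi,a)$. Under this conditioning, $\mathcal G$ has probability at least $1/8$, and the two outputs differ with probability at most $1/16$. Since $PQ\le4$ on $\mathcal G$,
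$$\mathbb E\Big[1_{\mathcal G}\sum_{z\in[C]}F^A_{\pi,a}(z)F^B_{\pi,a}(z)\Big]\ge\frac1{64}.$$

Let $\nu_\pi(z)=\frac12\mathbb E_a\big[1_{\mathcal G}\min\{F^A_{\pi,a}(z),F^B_{\pi,a}(z)\}\big]$. Then $\mathbb E\sum_z\nu_\pi(z)\ge2^{-7}$, and both $\Pr[o^A_i=z\mid\pi]$ and $\Pr[o^B_i=z\mid\pi]$ are at least $\nu_\pi(z)$. Conditional independence and Cauchy–Schwarz give
$$\Pr[o_i^A=o_i^B]\ge\mathbb E\sum_z\nu_\pi(z)^2\ge2^{-14}/C.$$
Correctness bounds this probability by $1/|U|+2^{-16}/C\le2^{-15}/C$, a contradiction. ∎

### A.2 Spectral Tools

We use two published results.

- **Friedman [14].** For fixed $\Delta\ge3$ and $\varepsilon>0$, a random simple $\Delta$-regular graph has second eigenvalue at most $2\sqrt q+\varepsilon$ with probability tending to one.
- **Hall, Puder and Sawin [16, Theorem 1.2].** For every $r$, every connected simple $\Delta$-regular graph has an $r$-fold covering whose new eigenvalues are all at most $2\sqrt q$.

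Let $b_0=1,b_1,b_2,\ldots$ be integers in $[q]$, and put $a_j=\Delta-b_j$. Call the sequence *$\lambda_1$-admissible* if there are positive numbers $\sigma_j$, with $\sigma_0\ge1$, such that
$$b_j\sigma_j+a_j/\sigma_{j+1}\le\lambda_1\qquad\text{for all }j\ge0.\tag{1}$$

**Lemma A.2.**

1. *If $\lambda^*<\lambda_1<\Delta$, there is $L\ge2$ such that every sequence in $\{1,2\}$ that equals $2$ only at positive multiples of $L$ is $\lambda_1$-admissible.*
2. *If $2\le b\le\Delta/2$, every sequence in $\{1,b\}$ with $b_0=1$ is $2\sqrt{b(\Delta-b)}$-admissible.*

*Proof.* For part 1, write $\lambda_1=\mu+q/\mu$ with $\sqrt{2q-1}<\mu<q$. The map $g(\sigma)=q/(\lambda_1-\sigma)$ is increasing on $[0,\mu)$, and its iterates there converge monotonically to $q/\mu$. Since $\mu^2>2q-1$,
$$0<\frac{q-1}{\lambda_1-2q/\mu}=\frac{\mu(q-1)}{\mu^2-q}<\mu.$$
We can therefore choose $\bar\sigma$ slightly above $q/\mu$ so that $2\bar\sigma<\lambda_1$ and
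$$\hat\sigma:=\max\Big\{\bar\sigma,\ \frac{q-1}{\lambda_1-2\bar\sigma}\Big\}<\mu.$$
Choose $L\ge2$ with $g^{L-1}(\hat\sigma)\le\bar\sigma$. Set $\sigma_0=1\le\bar\sigma$, and define the remaining terms by equality in (1). If $L$ divides $j$ and $\sigma_j\le\bar\sigma$, then $\sigma_{j+1}\le\hat\sigma$ and hence $\sigma_{j+L}\le\bar\sigma$. So all terms lie in $(0,\mu)$.

For part 2, put $a=\Delta-b$ and $\sigma_j=\sqrt{a/b}$. If $b_j=b$, then (1) is an equality. If $b_j=1$, it is equivalent to $a/b+q\le2a$, which follows from $a\ge b$. ∎

### A.3 Proof of Theorem 3.1

**Construction.** For a height $h$, we use one of two sequences.

- For the first claim, fix $\lambda_1\in(\lambda^*,\lambda)$. Set $b_j=2$ at the positive multiples of $L$ below $h$.
- For the second claim, let $\lambda_1=2\sqrt{b(\Delta-b)}$. Set $b_j=b$ for $0<j<h$.

All other terms equal $1$. In both cases the sequence is $\lambda_1$-admissible, and $2\sqrt q<\lambda_1<\lambda$. Fix an integer $\rho\ge1$ with $\lambda_1+2\Delta/\rho^2\le\lambda$.

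***Step One: Towers.*** The nodes of a *tower* at height $j\in\{0,\ldots,h\}$ are the tuples
$$(e;\ \xi_0,\ldots,\xi_{j-1};\ \eta_{j+1},\ldots,\eta_h),\qquad e\in\{0,1\},\ \xi_i\in[a_i],\ \eta_i\in[b_i].$$
A node at height $j<h$ is joined to the $a_j$ nodes obtained by deleting $\eta_{j+1}$ and inserting any $\xi_j$.

A cell consists of the nodes with a given height and given $\eta$-coordinates. The cells form a rooted tree with $M=\prod_{j\le h}b_j$ leaves. A node at height $j$ has one neighbor in each child cell and, if $j<h$, has $a_j$ neighbors in the parent cell. The root cell has $r=2\prod_{j<h}a_j$ nodes and a single child cell.

***Step Two: Labels.*** Each leaf cell contains two nodes. Give the cell a label in $\{0,1\}$, and join its two nodes if the label is $1$.

***Step Three: Core.*** Fix a $\Delta$-regular graph $G_0$ with second eigenvalue at most $\lambda_1$ and with an edge $z_Az_B$ whose radius-$\rho$ neighborhood induces a tree. It exists by Friedman's theorem, because a random regular graph has a bounded expected number of cycles of any fixed length.

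By [16], $G_0$ has an $r$-fold covering $G_1$ with second eigenvalue at most $\lambda_1$. Delete the $r$ edges above $z_Az_B$. Identify the fibers above $z_A$ and $z_B$ with the root cells of two labeled towers, and call the result $G$. The tower cells and the remaining fibers form an equitable partition of $G$.

**Analysis of Graph Parameters.** Nodes in leaf cells labeled $0$ have degree $\Delta-1$, and all other nodes have degree $\Delta$. Since $a_j\ge b_{j+1}$, each level of a tower has at most $r$ nodes, so $G$ has $O(hr)$ nodes.

Take the largest $h$ for which $G$ has at most $n$ nodes. Then $M\ge n^{\alpha-o(1)}$, with $\alpha=1/(L\log q)$ for the first sequence and $\alpha=\log b/\log(\Delta-b)$ for the second.

**Analysis of the Spectrum.** Give height $h+i$ to each node at distance $i\ge1$ from the towers, and put $\psi=(\sigma_1\cdots\sigma_j)^{-1}$ at height $j$. A node at height $0<j<h+\rho$ has $b_j$ lower and $a_j$ upper neighbors. At height $0$, either the extra edge or the diagonal of $A$ contributes $\psi$ once. By (1), $A\psi\le\lambda_1\psi$ at all heights below $h+\rho$. As $\psi$ is positive, the principal submatrix of $A$ on those nodes has largest eigenvalue at most $\lambda_1$.

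We combine this bound with the bound for $G_1$ by IMS localization [12]. Let
$$\vartheta(v)=\frac\pi2\min\Big\{1,\frac{\mathrm{dist}(v,\text{towers})}{\rho}\Big\}.$$
For $f:V\to\mathbb R$, put $f_1=f\cos\vartheta$ and $f_2=f\sin\vartheta$. Then
$$\langle f,Af\rangle=\langle f_1,Af_1\rangle+\langle f_2,Af_2\rangle+\sum_{u,v}A_{uv}f(u)f(v)\big(1-\cos(\vartheta(u)-\vartheta(v))\big).$$
We bound the three terms.

- The function $f_1$ is supported below height $h+\rho$, so the first term is at most $\lambda_1\|f_1\|^2$.
- On the support of $f_2$, the matrix $A$ agrees with the adjacency matrix of $G_1$. If $\sum_vf_2(v)=0$, the second term is thus at most $\lambda_1\|f_2\|^2$.
- Adjacent nodes differ in $\vartheta$ by at most $\pi/(2\rho)$, so the third term is at most $2\Delta\|f\|^2/\rho^2$.

Hence $\langle f,Af\rangle\le\lambda\|f\|^2$ on a hyperplane. The Courant–Fischer theorem gives $G\in\mathcal E_{n,\Delta,\lambda}$ for every labeling.

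**Analysis of WL Colors.** Every node of positive height has degree $\Delta$, and an edge changes the height by at most one. By induction, all nodes of height at least $j$ have the same color under $\chi^{(j)}$.

We claim that two tower nodes at height $j$ have the same color under $\chi^{(j+1)}$ exactly when the labeled trees of cells below them are isomorphic. For $j=0$, the degree encodes the label. For $j>0$, the two nodes and all their upper neighbors share one $\chi^{(j)}$-color. Only the lower neighbors matter, and by induction their colors encode the child subtrees. This proves the claim.

**Lower Bound.** If there are $t$ isomorphism classes of labeled subtrees just below a branching level, there are at least $t(t+1)/2$ at that level. Starting from $t=2$, this number grows doubly exponentially. Thus at some height $j=O(\log\log n)$, the set $U$ of isomorphism classes has $|U|\ge2^{16}C$. Each tower has $k\ge M/\Delta^j=M/\mathrm{polylog}(n)$ cells at this height.

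Given $x,y\in U^k$, Alice labels the subtree below her $i$-th such cell according to $x_i$. Bob labels his tower according to $y$. They run $j+1$ independent copies of the network in succession, starting from the constant coloring.

Because the partition is equitable, the nodes of a cell share a state at every layer. Alice tracks the non-root cells of her tower, and Bob tracks all other cells. Only one pair of adjacent cells is divided between them, so a layer costs $2wp$ bits.

While the copies succeed, each receives a valid instance. The final coloring therefore induces the partition of $\chi^{(j+1)}$, except with probability at most $(j+1)p_f$. This is at most $2^{-16}/C$ for large $n$. The players output the colors of their cells at height $j$. By the claim and Lemma A.1,
$$2(j+1)\,dwp>k/128.$$
Hence $dwp\ge n^{\alpha-o(1)}$. ∎

## B Expander Routing Background and Proof of Theorem 3.2

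In the CONGEST model, processors have distinct identifiers and send $O(\log n)$ bits along each edge per round. In a *routing instance*, tokens are addressed by identifier, and each processor $v$ is the source and the destination of at most $\deg(v)$ tokens. On $N$ processors, such an instance can be solved as follows.

- Deterministically, in $\mathrm{poly}(1/\Phi)\,2^{O(\sqrt{\log N\log\log N})}$ rounds, where $\Phi$ is the conductance [10, Corollary 1.2].
- With high probability in $N$, in $\tau\,2^{O(\sqrt{\log N\log\log N})}$ rounds, where $\tau$ is the mixing time of the lazy random walk [15].

The reduction from sorting to routing is known [10, 21]. We need the following form.

**Lemma B.1.** *In a connected network of $N\le n$ processors and diameter at most $D$, let each processor hold an $O(\log n)$-bit key. All processors can learn the ranks of their keys among the distinct keys using $O(D)$ rounds and $\mathrm{polylog}(n)$ routing instances.*

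*Proof.* Build a breadth-first tree from the least identifier, and use subtree sizes to renumber the processors $1,\ldots,N$. Sort the keys, tagged with their origins, by Batcher's network [7]. Each of its $O(\log^2N)$ layers is a routing task.

Mark the first key and each key that differs from its predecessor. Compute prefix sums of the marks by doubling, and route these sums back to the origins. ∎

*Proof of Theorem 3.2.* One layer gives each node its WL-type, which has $O(\log n)$ bits. Using the root and ports, build a breadth-first tree and assign identifiers by subtree sizes in $O(\log n)$ layers. The network can now run CONGEST algorithms. Apply Lemma B.1 with deterministic routing, using WL-types as keys. ∎

## C Proof of Theorem 3.3

We may assume $2\sqrt q\le\lambda<\lambda^*$. Fix $G\in\mathcal E_{n,\Delta,\lambda}$ and any input coloring $\chi_0$. Let $\chi_t$ be the result of $t$ WL steps from $\chi_0$.

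Write $B_r(Y)$ for the set of nodes within distance $r$ of $Y$, and put $\partial Y=B_1(Y)\setminus Y$. Let $N_t(Y)$ be the number of $\chi_t$-colors on $Y$. It is nondecreasing in $t$. We use three further terms.

- A function is *$t$-measurable* if it is constant on the classes of $\chi_t$. A set is $t$-measurable if its indicator is.
- A node is *settled on $[t,t']$* if its class is the same under $\chi_t$ and $\chi_{t'}$.
- A set $S$ is *light* if it is empty or the principal submatrix $A_S$ has largest eigenvalue at most $\lambda$.

The set $V$ is not light. By the Courant–Fischer theorem, among two disjoint sets with no edge between them, at least one is light.

The color $\chi_{t+r}(v)$ determines which $\chi_t$-colors occur in $B_r(v)$. Hence $B_r(Y)$ is $(t+r)$-measurable when $Y$ is $t$-measurable. Also, for every $Y$,
$$N_t(B_r(Y))\le(\Delta+1)^rN_{t+r}(Y).\tag{2}$$

### C.1 Steep Paths

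**Lemma C.1.** *There are a constant $R$ and an integer $K=O(\log n)$, with $K>R$, such that every light $t$-measurable set $S$ has the following properties.*

1. *$N_t(S)\le O(K)\,N_{t+3K}(\partial S)$.*
2. *Let $t'\ge t+3K$, and suppose all nodes of $S$ within distance $R$ of $V\setminus S$ are settled on $[t,t']$. Then every node of $S$ is within distance $R$ of a node settled on $[t+2K,\,t'-K]$.*

*Proof.* Put $\kappa=q/\sqrt{2q-1}$. Then $1<\kappa<\sqrt q$ and
$$\lambda^*=\kappa+\frac q\kappa=2\kappa+(q-1)\frac\kappa q.\tag{3}$$
Fix $\lambda'\in(\lambda,\lambda^*)$. Define $\gamma_0=0$ and $\gamma_{k+1}=q/(\lambda'-\gamma_k)$. This sequence increases to the smaller root of $\gamma+q/\gamma=\lambda'$, which exceeds $\kappa$ by (3). Choose $R$ with $\gamma_{R-1}\ge\kappa$. Then choose $K=O(\log n)$ with
$$K>R,\qquad(\lambda/\lambda')^{K+1}\sqrt n\le1,\qquad\kappa^K>\frac{\sqrt n}{1-\lambda/\lambda'}.$$

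***The test function.*** Let
$$\varphi=\sum_{k=0}^K(A_S/\lambda')^k\mathbf 1_S,$$
extended by zero outside $S$. This function is $(t+K)$-measurable. Since $A_S$ is nonnegative and symmetric, $\|A_S\|\le\lambda$. So on $S$ we have $1\le\varphi<\kappa^K$ and
$$A\varphi=\lambda'\big(\varphi-\mathbf 1_S+(A_S/\lambda')^{K+1}\mathbf 1_S\big)\le\lambda'\varphi.\tag{4}$$

Give each node $v$ exactly $\Delta$ outgoing *arcs*: one to each neighbor, and $\Delta-\deg(v)$ loops. Each loop is its own reverse. Then $(A\varphi)(v)$ is the sum of $\varphi$ over the heads of these arcs.

Put $\delta(v)=\mathrm{dist}(v,V\setminus S)$. We claim that every arc $u\to v$ with $\delta(v)\ge k$ satisfies
$$\varphi(v)\ge(\gamma_k/q)\,\varphi(u).\tag{5}$$
This is trivial for $k=0$. If $\delta(v)\ge k+1$, apply the induction hypothesis to the $q$ arcs leaving $v$ other than the reverse arc. By (4), $\lambda'\varphi(v)\ge\varphi(u)+\gamma_k\varphi(v)$, which gives (5) for $k+1$.

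***Steep arcs do not merge.*** Call an arc $u\to v$ *steep* if $\delta(v)\ge R$ and $\varphi(u)\ge\kappa\varphi(v)$. Loops are not steep, and the steepness of an arc depends only on the $\chi_{t+K}$-colors of its ends.

Suppose two steep arcs entered $v$. Applying (5) with $k=R-1$ to the other $q-1$ arcs leaving $v$ would give
$$(A\varphi)(v)\ge\Big(2\kappa+(q-1)\frac\kappa q\Big)\varphi(v)=\lambda^*\varphi(v),$$
contrary to (4). So at most one steep arc enters each node.

It follows that colors can be traced backward. For steep arcs $u\to v$ and $u'\to v'$ and any $s\ge t+K$,
$$\chi_{s+1}(v)=\chi_{s+1}(v')\implies\chi_s(u)=\chi_s(u').\tag{6}$$
Indeed, $v'$ has a neighbor of color $\chi_s(u)$. The arc from that neighbor to $v'$ is steep, so the neighbor is $u'$.

***Steep paths start near every node.*** Let $Z=\{v\in S:\delta(v)\le R\}$. Call a node of $S$ an *anchor* if a path of at most $K$ steep arcs, possibly empty, leads from it to $Z$. We show that every $v_0\in S$ is within distance $R$ of an anchor.

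We may assume $v_0\notin Z$. Leave $v_0$ by any arc. At each later node, exclude the reverse of the arrival arc, and take a remaining arc whose head minimizes $\varphi$. Stop on reaching $Z$. All visited nodes $v_0,v_1,\ldots$ have $\delta\ge R$.

The ratios $\omega_k=\varphi(v_k)/\varphi(v_{k+1})$ satisfy $\omega_k+q/\omega_{k+1}\le\lambda'$ by (4). Hence $\omega_k\ge\gamma_k$, and all arcs from $v_{R-1}$ onward are steep. There are fewer than $K$ such arcs, because $1\le\varphi<\kappa^K$. So the walk stops. Either $v_{R-1}$ is an anchor, or the walk ends earlier at a node of $Z$, which is an anchor.

***Part 1.*** Let $Y$ be the set of anchors. By (6), the $\chi_{t+K}$-color of an anchor is determined by the length of its path and the $\chi_{t+2K}$-color of the endpoint. Also $S\subseteq B_R(Y)$ and $Z\subseteq B_R(\partial S)$. By (2),
$$N_t(S)\le O(1)\,N_{t+K}(Y)\le O(K)\,N_{t+2K}(Z)\le O(K)\,N_{t+3K}(\partial S).$$

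***Part 2.*** Let $u_0$ be an anchor with steep path $u_0,\ldots,u_k$, where $u_k\in Z$. Suppose $\chi_{t+2K}(u'_0)=\chi_{t+2K}(u_0)$. We can successively choose a neighbor $u'_i$ of $u'_{i-1}$ with $\chi_{t+2K-i}(u'_i)=\chi_{t+2K-i}(u_i)$. The resulting path is also steep.

Since $u_k$ is settled on $[t,t']$, we have $\chi_{t'}(u'_k)=\chi_{t'}(u_k)$. Applying (6) $k$ times gives $\chi_{t'-k}(u'_0)=\chi_{t'-k}(u_0)$. Thus every anchor is settled on $[t+2K,\,t'-K]$. ∎

### C.2 The Color Graph

Put $\varepsilon=c_0/K$ for a sufficiently small constant $c_0>0$. Call a time $t$ *quiet* if
$$N_{t+10K}(V)\le(1+\varepsilon)N_t(V).$$
The *color graph* $H_T$ has the $\chi_T$-colors as its nodes. Two distinct colors are adjacent if some edge of $G$ joins them.

**Lemma C.2.** *Let $t$ be quiet and $T=t+4K$.*

1. *For every node $u$ and every neighbor $c$ of $\chi_T(u)$ in $H_T$, the ball $B_{2R+1}(u)$ contains an edge with colors $\chi_T(u)$ and $c$. In particular, $H_T$ has bounded degree.*
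2. *$H_T$ has conductance $\Omega(1/\log n)$, unless it is a single node.*

*Proof.* Let $X$ be the union of the $\chi_t$-classes that split by time $t+10K$. A class with $k\ge2$ parts adds $k-1\ge k/2$ colors. Therefore $N_{t+10K}(X)\le2\varepsilon N_t(V)$.

The sets $S_1=B_R(X)$ and $S_2=V\setminus B_{R+1}(X)$ are $(t+K)$-measurable and have no edge between them. If $S_2$ were light, Lemma C.1(1) and (2) would give
$$N_t(V)\le O(K)\,N_{t+4K}(B_{R+1}(X))\le O(K)\,N_{t+5K}(X)\le O(K\varepsilon)\,N_t(V).$$
This is impossible for small $c_0$. So $S_1$ is light.

The nodes of $S_1$ within distance $R$ of its complement lie outside $X$. Hence Lemma C.1(2) applies to $S_1$ with times $t+K$ and $t+10K$. Nodes outside $S_1$ are settled already. Thus every node of $G$ is within distance $R$ of a node settled on $[t+3K,\,t+9K]$.

We deduce that
$$\chi_T(u)=\chi_T(u')\implies\text{the color }\chi_{t+8K}(u')\text{ occurs in }B_{2R}(u).\tag{7}$$
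To see this, choose such a settled node $z'\in B_R(u')$. Some $z\in B_R(u)$ has $\chi_{T-R}(z)=\chi_{T-R}(z')$. Since $z'$ is settled, $\chi_{t+9K}(z)=\chi_{t+9K}(z')$. Consequently $\chi_{t+8K}(u')$ occurs in $B_R(z)$, which proves (7).

Part 1 follows from (7) by taking for $u'$ a node of color $\chi_T(u)$ that has a neighbor of color $c$.

For part 2, note that by (7) each $\chi_T$-class has $O(1)$ parts at time $t+8K\ge T+3K$. Lemma C.1(1) therefore gives
$$N_T(S)\le O(K)\,N_T(\partial S)\quad\text{for every light $T$-measurable }S.\tag{8}$$
Let $W$ contain at most half of the colors. Let $W_0$ be its outer boundary in $H_T$, and let $W'$ contain the remaining colors. One of the node sets colored by $W$ and by $W'$ is light, and its boundary is colored by $W_0$. By (8), $\min\{|W|,|W'|\}\le O(K)|W_0|$. Since $|W|\le|W'|+|W_0|$, we get $|W|\le O(K)|W_0|$ in either case. As $H_T$ has bounded degree, part 2 follows. ∎

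### C.3 The Network

Each non-quiet time among $0,10K,20K,\ldots$ multiplies the number of colors by more than $1+\varepsilon$. So at most $J=O(\log^2n)$ of these times are non-quiet. The network uses the first $2J+1$ of them, as follows.

1. **Refine.** Run $10K(2J+1)=O(\log^3n)$ WL steps and store all colors. At each step, name the types by a fresh universal hash function [9] with polynomial range, as in [1, 11]. For a large enough range, no collision occurs with probability at least $1-p_f$. Assume this event.
2. **Rank.** For each chosen time $t$, put $T=t+4K$ and simulate Lemma B.1 on $H_T$ with deterministic routing. The identifier of a processor is its hashed color. Its key is the WL-type under $\chi_0$ shared by its class. Allot to every run the depth and bandwidth sufficient for a quiet time. A node that cannot continue a run within these limits stays idle and uses a default answer.
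3. **Vote.** Each node outputs the majority of its $2J+1$ answers.

It remains to describe the simulation at a quiet time. Every node of color $c$ keeps a copy of processor $c$. First, each node forms a record containing its color and its neighbors' colors, and these records are flooded to distance $2R+1$. By Lemma C.2(1), every copy of $c$ learns all neighbors of $c$ in $H_T$.

To simulate a round, each node floods the outgoing messages of its processor to the same distance, tagged with sender and recipient. Every copy of $c$ receives all messages addressed to $c$ and discards duplicates. By induction, all copies keep the same state.

A flooding message contains $O(1)$ records of $O(\log n)$ bits, so a round costs $O(1)$ layers of bandwidth $O(\log n)$. By Lemmas B.1 and C.2(2), a run takes $2^{O(\sqrt{\log n\log\log n})}$ layers. The same bound covers all the runs together. At least $J+1$ runs give every node the correct rank, so every vote is correct. ∎

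## D Proof of Theorem 4.1

**Lower Bound.** Apply Theorem 3.1 with $b=\lfloor\lambda^2/(4\Delta)\rfloor$. Then $2\le b<\Delta/4$ and $b\ge\lambda^2/(8\Delta)$, so
$$\alpha\ge\log_\Delta b\ge\beta-3/\log\Delta.$$

The hard graphs have equitable partitions with $O(M)=O(n^\alpha)$ cells. Every WL class is a union of cells, so the test stabilizes within $O(n^\alpha)$ steps. Moreover,
$$\Delta^\alpha=b\Big(\frac{\Delta}{\Delta-b}\Big)^\alpha\le\frac{4b}3<\frac{\lambda^2}\Delta=\Delta^\beta.$$
Thus $\alpha<\beta$, and the hard graphs belong to the stated family for large $n$.

**Upper Bound.** Using hashing, run $\lceil n^\beta\rceil+1$ WL steps to obtain the stable coloring. Its partition is equitable. Let $H$ be its color graph, which has maximum degree at most $\Delta$.

Let $n_i$ be the size of class $i$. Let $m_{ij}$ be the sum of $A_{uv}$ over $v$ in class $j$, for any $u$ in class $i$. Then $\sum_jm_{ij}=\Delta$ and $n_im_{ij}=n_jm_{ji}$.

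Put $\theta=\log_\Delta\lambda+1/\log n$, which lies in $(1/2,1)$ for large $n$. Define the symmetric weights
$$c_{ij}=n_im_{ij}(n_in_j)^{\theta-1}=n_i^{2\theta-1}m_{ij}^{\theta}m_{ji}^{1-\theta}.$$
We have $c_{ij}\le\Delta n^{2\theta-1}$. Since $m_{ji}\ge1$ whenever $m_{ij}>0$, and $s\mapsto s^\theta$ is subadditive, we also have $\sum_jc_{ij}\ge\Delta^\theta n_i^{2\theta-1}$.

For a vector $(y_i)$ on the classes, let $f$ equal $n_i^{\theta-1}y_i$ on class $i$. Then $\|f\|^2=\sum_in_i^{2\theta-1}y_i^2\ge\|y\|^2$, and
$$\langle f,Af\rangle=\sum_{i,j}c_{ij}y_iy_j\ge\Delta^\theta\|f\|^2-\sum_{i<j}c_{ij}(y_i-y_j)^2.$$
On the hyperplane $\sum_vf(v)=0$, the left side is at most $\lambda\|f\|^2$. On this hyperplane, therefore,
$$\sum_{\{i,j\}\in E(H)}(y_i-y_j)^2\ge\frac{\Delta^\theta-\lambda}{\Delta n^{2\theta-1}}\|y\|^2=\Omega\Big(\frac1{n^\beta\log n}\Big)\|y\|^2.$$
This bounds the Laplacian spectral gap of $H$ from below. As $H$ has bounded degree, its mixing time and diameter are $O(n^\beta\log^2n)$.

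Every node has a neighbor in each class adjacent to its own. So one layer of bandwidth $O(\log n)$ simulates a CONGEST round on $H$. Each processor reads its coins from a separate part of the common seed, indexed by its color.

First count the processors. If there are at most $n^\beta$, gather and rank all keys at a leader in $O(n^\beta)$ rounds. Otherwise apply Lemma B.1 with randomized routing. The number of processors is then polynomial in $n$, so the failure probability can be made smaller than any prescribed inverse polynomial. In both cases the total depth is $n^{\beta+o(1)}$. ∎
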